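# A sharp weight threshold for MinSum separators and median hyperplanes under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MinSum separator of $n$ weighted red and blue points in $\mathbb R^d$ minimizes the total weighted distance to the misclassified points. Like the closely related median hyperplane, it can be found in $O(n^d)$ time. We prove that, for fixed $d\ge2$ and positive integer weights at most $n^\omega$, both problems require time $n^{\min\{d,(d-1)(1+\omega)\}-o(1)}$ under the Strong Exponential Time Hypothesis (SETH). For $\omega<1/(d-1)$ we give an algorithm with exponent smaller than $d$. Under SETH, the exponent $d$ is therefore optimal exactly when $\omega\ge1/(d-1)$. If the $k$-set conjecture holds, our lower bound is attained for every $\omega$.

## 1 Introduction

Let $P=R\cup B$ be a linearly inseparable set of $n$ red and blue points in $\mathbb R^d$, with $d$ fixed and no $d+1$ points on a hyperplane. Each point has a positive integer weight, which is the work needed to move it a unit distance. We write $w(\cdot)$ for total weight and put $N=w(P)$. We seek a hyperplane $H$ of minimum cost under one of two criteria.

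1. The cost is the weighted sum of the Euclidean distances from $H$ to the points it misclassifies, where either side may be declared red: MinSum criterion.
2. The cost is the weighted sum of the Euclidean distances from $H$ to all points: Median criterion.

There are two standard approaches. The first inspects all hyperplanes through $d$ points. It gives the $O(n^2)$ algorithm for the weighted median line [21] and the $O(n^d)$ algorithms for the weighted median hyperplane [11, 14].

The second applies to unit weights and inspects a single level of the dual arrangement. Aronov et al. [3] used it to solve MinSum in roughly $n^{4/3}$ time for $d=2$ and $n^{5/2}$ time for $d=3$. The *$k$-set conjecture* asserts that a level of $n$ hyperplanes has at most $n^{d-1+o(1)}$ vertices. If it holds, replacing weights by copies leaves about $N^{d-1}$ candidates.

We show that, under SETH, no algorithm beats the smaller of $n^d$ and $N^{d-1}$ by a polynomial factor.

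**Theorem 1.1.** *Fix $d\ge2$ and $\omega\ge0$, and put $e=\min\{d,(d-1)(1+\omega)\}$. For either criterion, with weights at most $n^\omega$, the following hold.*

1. *Under SETH, there is no $O(n^{e-\varepsilon})$ time algorithm for any $\varepsilon>0$, even for integer coordinates of $O(\log n)$ bits. The same follows from the hyperclique hypothesis.*
2. *If $\omega<1/(d-1)$, there is an $O(n^{d-c_d(d-e)})$ time algorithm, where $c_d>0$ depends only on $d$.*
3. *If the $k$-set conjecture holds in $\mathbb R^d$, there is an algorithm with expected time $O(n^{e+\varepsilon})$ for every $\varepsilon>0$.*

SETH [12] states that for no $\varepsilon>0$ can $k$-SAT on $v$ variables be solved in $O(2^{(1-\varepsilon)v})$ time for all $k$. The hyperclique hypothesis [15] states that, for all $V>k\ge3$, finding a $V$-clique in a $k$-uniform hypergraph on $S$ vertices requires time $S^{V-o(1)}$. We take both to cover randomized algorithms. Lower bounds are for the word RAM and upper bounds for the real RAM.

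Thus, under SETH, the classical weighted algorithms have the optimal exponent, and the unweighted problem of [3] needs time $n^{d-1-o(1)}$. The exact exponent below the threshold remains dependent on the $k$-set conjecture.

To our knowledge, the best earlier lower bound in fixed dimension was $\Omega(n\log n)$, in a restricted model [21]. Sum-of-distances subspace fitting is NP-hard in unbounded dimension [7], and in fixed dimension a median hyperplane can be approximated in linear time [10]. Conditional lower bounds are known for the problem of minimizing the *number* of errors [9, 17]. They rely on a cost that can rise and fall many times as $H$ is translated. Our costs are convex under translation, and this is the main obstacle to overcome.

## 2 Upper bounds

We choose the vertical direction generically. For MinSum we take the lower side to be red and put $k=w(R)$; the other orientation is symmetric. For Median we put $k=N/2$. A hyperplane is *balanced* if the weight strictly below it is at most $k$ and the weight on or below it is at least $k$.

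### 2.1 Candidates

**Observation 2.1.** *Some optimal hyperplane passes through $d$ points of $P$ and is balanced.*

This is standard [3, 11]. Write hyperplanes as $U\cdot p=b$. The points divide $(U,b)$-space into pointed cones, on each of which the cost is a linear function divided by $|U|$. By the triangle inequality, the minimum over a cone is attained on an extreme ray. Balance says that neither translation decreases the cost.

We call balanced hyperplanes through $d$ points *candidates*. We count them by the method of Bárány, Füredi and Lovász [4], applying its two ingredients to different point sets.

**Lemma 2.2.** *There are $O\big(n^d(N^{d-1}/n^d)^{1/s_d}\big)$ candidates, for a constant $s_d$.*

*Proof.* Suppose there are $\alpha n^d$ candidates, and consider the simplices spanned by their points. By the second selection lemma [2], some vertical line meets $\Omega(\alpha^{s_d}n^d)$ of them. It meets all but $O(n^{d-1})$ of these in their relative interiors [16, Chapter 9].

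Replace each point $p$ by $w(p)$ copies on a very short vertical segment, and perturb into general position. For each candidate we can choose one copy of each of its $d$ points so that between $k-d-1$ and $k$ copies lie below the hyperplane they span. The line still crosses the corresponding simplices.

By the Lovász lemma [20], for each $j$ a line crosses $O(N^{d-1})$ simplices whose hyperplanes have exactly $j$ of $N$ points below them. Hence $\alpha^{s_d}n^d=O(N^{d-1})$. ∎

### 2.2 Algorithms

In the dual arrangement, the lowest and the highest balanced points on each vertical line form two surfaces, whose vertices are the candidates. Each surface projects to a subdivision of $\mathbb R^{d-1}$ into pointed convex polyhedra, so its graph of vertices and edges is connected.

For $n\le\sigma\le n^d$, ray shooting among $n$ hyperplanes takes $O(n^{1+\varepsilon}/\sigma^{1/d})$ time after $O(\sigma^{1+\varepsilon})$ preprocessing [1]. Assume $N^{d-1}\le n^d$, and let $X=n^d(N^{d-1}/n^d)^{1/s_d}$.

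**Algorithm 1: Small-weights-optimal-separator**

1. Build the ray shooting structure with $\sigma=(nX)^{d/(d+1)}$.
2. Find a vertex of each surface by starting at any point of it and moving to faces of decreasing dimension.
3. Search both graphs, following each edge by ray shooting. For each colour, maintain the weight and the weighted coordinate sum of the points below the current hyperplane. These give, in constant time, its cost and the incident edges of the surface.
4. Return the cheapest candidate.

**Theorem 2.3.** *If $N^{d-1}\le n^d$, both problems can be solved in time $O\big(n^{d+\varepsilon}(N^{d-1}/n^d)^{d/((d+1)s_d)}\big)$.*

This proves part 2 of Theorem 1.1. Part 3 follows from the $O(n^d)$ traversal of the whole arrangement together with the next result, an application of Chazelle's hierarchical cuttings [5].

**Theorem 2.4.** *If levels of $n$ hyperplanes in $\mathbb R^d$ have $O(n^\kappa)$ vertices, where $\kappa\ge d-1$, both problems can be solved in $O(N^{\kappa+\varepsilon})$ expected time.*

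*Proof.* Count dual hyperplanes with multiplicity, and vertices as $d$-tuples of copies. Let $r$ be a large constant. Suppose a simplex is crossed by at most $m$ hyperplanes and has $v$ vertices in its interior. Triangulating a random sample cuts it, in $O(m)$ expected time, into simplices each crossed by at most $m/r$ hyperplanes. Their expected number is $O((r\log r)^{d-1}+(r\log r/m)^dv)$, as in [5].

Apply this recursively with $m_i=N/r^i$ until $m_i<1$. At depth $i$, keep a simplex only if the number of hyperplanes entirely below it is within $m_i+d$ of $k$. For each simplex, maintain the linear contribution to the cost of the hyperplanes that do not cross it. Simplices of lower dimension are treated in the same way, allowing any number of the hyperplanes containing them to count as below. Every candidate survives, and is evaluated in constant time at the end.

After perturbing the copies, the vertices inside the kept full-dimensional simplices lie on $O(m_i)$ levels, so there are $O(m_iN^\kappa)$ of them. The expected number $X_i$ of these simplices satisfies
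$$X_{i+1}\le O((r\log r)^{d-1})\,X_i+O_r(N^\kappa/m_i^{d-1}).$$
Hence $X_i=O(N^{\kappa-d+1}r^{i(d-1+\varepsilon)})$. The same bound covers lower-dimensional simplices, since each has $O((r\log r)^{d-1})$ children. The total time is $O(\sum_iX_im_i)=O(N^{\kappa+\varepsilon})$. ∎

In the plane one may take $\kappa=4/3$ [8], or slightly less by a recent preprint [18].

## 3 Lower bound

Up to normalization, the Median cost of a hyperplane with slope $v\in\mathbb R^{d-1}$ and offset $b$ is a sum of absolute values of affine functions of $(v,b)$. The weight of a point is the absolute value of the coefficient of $b$ in its term. Normalization has the effect of subtracting a positive definite quadratic form in $v$ alone.

In Section 3.1 we encode a constraint problem as a convex function minus a quadratic form in all $d$ variables. The difficulty is to supply the missing concavity in $b$ while using little weight. We do this with a convex function that lies above a saddle and touches it at every relevant point.

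Each relevant value of $b$ has a high part and a low part. The high part is read, digit by digit, from $d-2$ of the slopes (Section 3.2). The low part is copied into the fractional part of the remaining slope (Section 3.3). Sections 3.4 and 3.5 turn the function into weighted points.

### 3.1 Constraints

Put $m=d-2$. Let $g\le h$ be positive multiples of $d-1$. The number $g$ depends only on $d$ and is fixed in Section 3.3, while $h$ is a large constant. From now on $k$ denotes the arity of the constraints.

We work in a large base $q$, chosen below. Constants may depend on $d,h,k$, but **an $O(1)$ in an exponent depends only on $d$**. For a set $I$ of positions, let
$$\langle I,M\rangle=\Big\{\sum_{t\in I}\xi_tq^t:\ \xi_t\in\mathbb Z,\ |\xi_t|\le M\Big\}.$$
All digit bounds will be less than $q/2$. Digits are therefore unique, the order is lexicographic, and our sums produce no carries. Define
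$$K=q^{h+g},\qquad L=(d-1)(h+1),\qquad A=10dL,$$
$$T=\{t\in[0,(d-1)h):\ (d-1)\nmid t\},$$
$$D=[0,h)\cup\big(h+g+(T\setminus[h,h+g))\big),\qquad D'=[0,h+g)\cup(h+g+T).$$
Then $(d-1)h-g\le|D|\le(d-1)h$ and $|D'|=(d-1)h+g$. The set $D'$ contains $D$ and every $t\in[0,L)$ not divisible by $d-1$.

Put $\nu=kh$. We are given $V=d|D|\nu$ variables over a domain of size $S$, and constraints on $k$ variables each. We may assume that there is at most one constraint for each set of variables. Index the variables by triples $(i,t,l)$ with $i\in\{*,0,\dots,m\}$, $t\in D$ and $1\le l\le\nu$. Choose distinct primes $\pi_{i,l}\in[S,2^{d\nu}S]$, and put
$$M=\max_i\prod_l\pi_{i,l},\qquad \Lambda=(2^{d\nu}S)^k,\qquad q=100A\Lambda M,\qquad\Gamma=\langle D,M\rangle.$$
Thus $q=O(S^{\nu(1+1/h)})$. We assume that $S$ is sufficiently large.

Encoding assignments by residues goes back to Stockmeyer and Meyer [19]; see Chen [6] for a fine-grained use of Chinese remaindering.

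**Lemma 3.1.** *There is a list of constantly many pairs $(a,\varphi_a)$ with the following properties. Each $a=(a_*,a_0,\dots,a_m)$ is an integer vector with $|a_i|\le\Lambda$ and $(a_0,\dots,a_m)\ne0$. Each $\varphi_a$ is convex and linear between consecutive integers, with integer slopes satisfying $|\varphi_a'(s)|\le4|s|+3$. Moreover,*
$$\sum_a\varphi_a(a\cdot\gamma)=\sum_i\kappa_i\gamma_i^2+E(\gamma)$$
*for integers $0\le\kappa_i\le q^2$, where:*

1. *if the constraints have a solution, $E$ vanishes at a point of $\Gamma^d$;*
2. *otherwise $E\ge1/q$ on $\mathbb R^d$;*
3. *$E$ is $q$-Lipschitz in $\gamma_*$.*

*Proof.* A vector $\gamma\in\langle D,3M\rangle^d$ with digits $\xi_{i,t}$ gives variable $(i,t,l)$ the value $(\xi_{i,t}\bmod\pi_{i,l})\bmod S$. By the Chinese remainder theorem, every assignment arises from some $\gamma\in\Gamma^d$.

For a constraint, let $P_i$ be the product of the distinct primes $\pi_{i,l}$ belonging to its variables, and let $a_i=\prod_{i'\ne i}P_{i'}$. Digit $t$ of $a\cdot\gamma$ is $\sum_ia_i\xi_{i,t}$, which determines every $\xi_{i,t}\bmod P_i$. So the constraint has the form $a\cdot\gamma\in X_a$, for a set $X_a\subseteq\mathbb Z$ with a constant-time membership test.

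Add the conditions $\gamma_j\in\Gamma$ for $0\le j\le m$, and $\gamma_*+\gamma_0\in\langle D,2M\rangle$. Together they force $\gamma\in\langle D,3M\rangle^d$. For each vector so far, also add its $2^d-1$ sign changes, with the set $\mathbb Z$. This makes $2\sum_a(a\cdot\gamma)^2$ a diagonal form $\sum_i\kappa_i\gamma_i^2$.

Let $\varphi_a$ interpolate linearly the values $2s^2$ at $s\in X_a$ and $2s^2+1$ at the other integers. Its second differences are positive. The function $\varphi_a(s)-2s^2$ is 3-Lipschitz and vanishes on $X_a$. It is at least $\operatorname{dist}(s,\mathbb Z)$, and it is at least $1/2$ if the integer nearest to $s$ is outside $X_a$. Claims 1 and 3 follow.

If $E(\gamma)<1/q$, then $\gamma$ is coordinatewise within $2/q$ of an integer vector $\gamma^\circ$. Each $a\cdot\gamma^\circ$ is the integer nearest to $a\cdot\gamma$, and so lies in $X_a$. Hence $\gamma^\circ$ encodes a solution. ∎

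### 3.2 The high digits

We use coordinates $z=(x,u_1,\dots,u_m,b,\zeta)\in\mathbb R^{d+1}$. The slopes will be $x$ and the $u_j$. The auxiliary variable $\zeta$ will later be set to $b/K$; its purpose is to avoid terms of weight zero. Put $u_0=0$, $y_j=b+u_j$ and $j(t)=t\bmod(d-1)$.

Let $\mathcal Z$ be the set of integer points for which
$$\zeta\in\langle T,M\rangle,\qquad x+\zeta\in\langle D',2M\rangle,\qquad u_j+\zeta\in\langle[0,L),3M\rangle\quad(1\le j\le m),\tag{1}$$
and digit $t$ of $b$ is minus digit $t$ of $u_{j(t)}$ for every $t$. Thus $\mathcal Z$ is the graph of a function over the product set (1). On $\mathcal Z$, digit $t$ of $y_{j(t)}$ is zero, $b\in\langle D',4M\rangle$ and $x\in\langle D',3M\rangle$.

By a *spline* we mean a $C^1$ piecewise quadratic function with integer leading coefficients and breakpoints in $\mathbb Z/4$, which vanishes together with its derivative at $0$. We need two kinds.

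For $0\in X\subseteq\mathbb Z$, let $\theta_X(s)=\operatorname{dist}(s,X)^2$, except on the middle half of each bounded gap of $X$, where it is continued with second derivative $-2$. This is a spline, and $\theta_X\ge\frac12\operatorname{dist}(\cdot,X)^2$.

Next let $\Gamma'=\langle D',7M\rangle$. Let $\Phi$ be the spline with $\Phi''=2$ on $\Gamma'+[-\frac12,\frac12]$ and $\Phi''=0$ elsewhere. Then $|\Phi'|\le|\Gamma'|$. This bound on the slope is what will keep the total weight small.

**Observation 3.2.** *On $\Gamma'$, the function $\Phi$ is a quadratic form in the digits, and $\Phi'$ is a linear form in the digits.*

Indeed, for $s\in\Gamma'$ we have $\Phi(s)=\sum_{s'\in\Gamma'}|s-s'|+\text{const}$ and $\Phi'(s)=\sum_{s'\in\Gamma'}\operatorname{sign}(s-s')$. Group the $s'$ by the highest position at which they differ from $s=\sum\xi_tq^t$. With $w_t=(14M+1)^{|D'\cap[0,t)|}$, this gives
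$$\Phi(s)=\sum_tw_t\Big(q^t\xi_t^2+2\xi_t\sum_{t'<t}\xi_{t'}q^{t'}\Big),\qquad\Phi'(s)=2\sum_tw_t\xi_t.$$

Let $\mathcal L$ be the following list of linear forms, where $1\le j\le m$:
$$b,\quad\zeta,\quad x\pm b,\quad x\pm\zeta,\quad u_j\pm\zeta,\quad Au_j\pm b,\quad b-u_j,\quad y_j,\quad y_j\pm q^jb.$$
Put $\rho_0=q^{2m}\kappa_0+1$ and $\rho_j=q^{2m-2j}\kappa_j$ for $j\ge1$. All of these are at most $q^{2d}$.

**Lemma 3.3.** *There are convex splines $\Phi_\ell$, for $\ell\in\mathcal L$, and a quadratic form*
$$Q=c_*x^2+\sum_{j=1}^mc_ju_j^2+c_\zeta\zeta^2-\sum_{j=0}^m\rho_jy_j^2$$
*such that $F=\sum_\ell\Phi_\ell(\ell)-Q$ vanishes on $\mathcal Z$ and satisfies $F\ge\operatorname{dist}(\cdot,\mathcal Z)^2$.*

*Here $\Phi_{x\pm b}=\Phi$, and $\Phi_\ell''\ge2$ for every other $\ell$. The $c$'s are positive integers with $c_j\ge2\rho_j$ and $c_*\ge\rho_0+\sum_jq^jc_j$. They and all the $\Phi_\ell''$ are at most $q^{O(1)}$, with an exponent independent of $g$.*

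*Proof.* Write $\theta_t=\theta_{q^t\mathbb Z}$ and define
$$\Delta_{j,t}=\frac{\theta_t(u_j+\zeta)+\theta_t(u_j-\zeta)}2-\theta_t(\zeta)+\frac{\theta_t(Au_j+b)-\theta_t(Au_j-b)}{2A},$$
$$F_1=b^2+\sum_{t=1}^L\big(\Delta_{j(t-1),t}-\Delta_{j(t),t}\big).$$
Note that $\Delta_{0,t}=0$.

Fix $p\in\mathcal Z$ and let $z$ be close to $p$. For a form $\ell$, let $\ell^{<t}$ be the number formed by the digits of $\ell(p)$ below position $t$, plus $\ell(z-p)$. The arguments in $\Delta_{j,t}$ have digits at most $q/10$ in absolute value. For them $\theta_t(\ell(z))=(\ell^{<t})^2$, and $\ell^{<t}$ depends linearly on $\ell$. Therefore
$$\Delta_{j,t}=(y_j^{<t})^2-(b^{<t})^2.$$
Digit $t$ of $y_{j(t)}(p)$ is zero, so $y_{j(t)}^{<t+1}=y_{j(t)}^{<t}$. Also $j(0)=j(L)=0$ and $b^{<L}=b$. The sum thus telescopes to $F_1(z)=(b(z)-b(p))^2$. In particular, $F_1$ and its gradient vanish on $\mathcal Z$.

By Observation 3.2 and the parallelogram law, the same is true of
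$$F_2=\Phi(x+b)+\Phi(x-b)-2\Phi(b)-\Phi(x+\zeta)-\Phi(x-\zeta)+2\Phi(\zeta).$$

Let $F_3$ be the sum of the functions $\theta_X(\ell)$ over the conditions $\ell\in X$ in (1). Put
$$J=2Aq^{2d+1},\qquad\lambda=JL/A=J/(10d),\qquad F=JF_1+F_2+C_1F_3,$$
with $C_1$ still to be chosen. The part of $JF_1$ belonging to each form $Au_j\pm b$ has second derivative at most $\lambda$ in absolute value. So the second derivative of $JF_1+F_2$ in $b$ is at least $2J-2m\lambda-4\ge J$.

Given any $z$, choose $p\in\mathcal Z$ by rounding each form in (1) to its set. Let $\alpha$ be the Euclidean norm of the rounding errors, and let $\beta=b(z)-b(p)$. Taylor's formula at $p$ gives
$$(JF_1+F_2)(z)\ \ge\ \tfrac J2\beta^2-q^{O(1)}(\alpha|\beta|+\alpha^2)\ \ge\ \beta^2-q^{O(1)}\alpha^2.$$
Since $F_3(z)\ge\alpha^2/2$, a suitable integer $C_1=q^{O(1)}$ yields $F(z)\ge|z-p|^2$.

The function $F$ is a sum of splines in forms of $\mathcal L$. We make these convex by adding multiples of $s^2$:

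- $\lambda s^2$ for each of $Au_j\pm b$;
- $s^2$ for each of $y_j$ and $y_j\pm q^jb$, and $(3+\rho_j)s^2$ for $b-u_j$;
- $C_2s^2$ for each of $u_j\pm\zeta$, and $C_3s^2$ for each of $x\pm\zeta$ and $\zeta$.

For each $j$, the second item contributes $-\rho_jy_j^2+(6+2\rho_j)(b^2+u_j^2)+2q^{2j}b^2$. The other two items contribute diagonal forms.

Finally, the spline of $b$ is $Js^2-2\Phi(s)$. From it we subtract
$$\Big(\rho_0+\sum_{j=1}^m(2\lambda+6+2\rho_j+2q^{2j})\Big)s^2.$$
This coefficient is at most $J/2$, so the second derivative remains at least 2.

The total change has the form $Q$, with $c_j=2\lambda A^2+6+2\rho_j+2C_2$, $c_*=2C_3$ and $c_\zeta=2mC_2+3C_3$. Taking first $C_2$ and then $C_3$ to be sufficiently large powers of $q$ gives the remaining claims. None of these estimates involves $g$. ∎

### 3.3 The low digits

We now enlarge each point of $\mathcal Z$ to a piece of a hyperplane on which $x-b$ is constant. Most of the forms take too many values on these pieces for us to afford a breakpoint at each. Their functions must therefore become affine there.

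Let $C=q^{O(1)}$ be a power of $q$, at least $q^{2d}$, that bounds $|\mathcal L|$, the norms of the forms, the $c$'s and all the $\Phi_\ell''$. Fix $g$ so that $q^g\ge C^7$. This is not circular, since the exponent of $C$ does not depend on $g$.

**Lemma 3.4.** *There are convex functions $\Psi_\ell$ with $\sum_\ell\Psi_\ell(\ell)\ge Q$ on $\mathbb R^{d+1}$ such that:*

1. *equality holds at $p+r$ whenever $p\in\mathcal Z$, $|r|\le C^{-5}$ and $x(r)=b(r)$;*
2. *unless $\ell$ is $b$, $\zeta$, $y_j$ or $y_j-q^jb$, the function $\Psi_\ell$ is affine on each half of $[\ell(p)-C^{-4},\ell(p)+C^{-4}]$ for every $p\in\mathcal Z$;*
3. *$|\Psi_\ell'(s)|\le C(|s|+2)$ for every $\ell$, and $|\Psi'_{x\pm b}|\le|\Gamma'|+1$;*
4. *if $C^7$ divides $K'$, then $\Psi_\ell$ maps $\mathbb Z/K'$ into $\mathbb Z/(CK'^2)$.*

*Proof.* Substituting $u_j=y_j-b$ gives
$$Q=c_*(x^2-b^2)+c_\zeta\zeta^2+\mu_0b^2+\sum_{j=1}^m\Big(\mu_jy_j^2+\frac{c_j}{q^j}(y_j-q^jb)^2\Big),\tag{2}$$
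where $\mu_j=c_j-c_j/q^j-\rho_j$ and $\mu_0=c_*-\rho_0-\sum_j(q^j-1)c_j$. These numbers lie in $[0,C]$.

For each term $\mu\ell^2$ after the first in (2), let $\psi_\ell(s)=\mu s^2$ for $|s|\le C^{-2}$, continued by its tangents. Let $\psi_{x-b}(s)=|s|/4$, and let all other $\psi_\ell$ be zero. These functions are convex, nonnegative and $\frac14$-Lipschitz.

For $|r|\le C^{-3}$ we have $c_*|(x+b)(r)|\le\frac14$. Hence (2) gives
$$\sum_\ell\psi_\ell(\ell(r))\ge Q(r),\quad\text{with equality if }x(r)=b(r).\tag{3}$$

Call an integer $i$ *admissible* for $\ell$ if $\Phi_\ell''\ge2$ on $(i-\frac12,i+\frac12)$. Every $\ell(p)$ with $p\in\mathcal Z$ is admissible. Within distance $\frac12$ of an admissible $i$, set
$$\Psi_\ell(s)=\max\big\{\Phi_\ell(s)-C^{-7},\ \ \Phi_\ell(i)+\Phi_\ell'(i)(s-i)+\psi_\ell(s-i)\big\}.$$
Elsewhere set $\Psi_\ell=\Phi_\ell-C^{-7}$.

At $|s-i|=\frac12$, the function $\Phi_\ell$ exceeds its tangent by at least $\frac14$, whereas $\psi_\ell\le\frac18$. So the first term is the maximum near these endpoints, and $\Psi_\ell$ is convex. For $|s-i|\le C^{-4}$, the excess over the tangent is less than $C^{-7}$, so the second term is the maximum. Claims 2, 3 and 4 now follow from the definitions.

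If $\operatorname{dist}(z,\mathcal Z)\ge C^{-3}$, then
$$\sum_\ell\Psi_\ell(\ell(z))-Q(z)\ge F(z)-|\mathcal L|C^{-7}\ge0.$$
Otherwise $z=p+r$ with $p\in\mathcal Z$ and $|r|<C^{-3}$. Use the second term of every maximum. Since $F$ and its gradient vanish at $p$,
$$\sum_\ell\Psi_\ell(\ell(z))\ge Q(p)+\nabla Q(p)\cdot r+\sum_\ell\psi_\ell(\ell(r))\ge Q(z)$$
by (3). Under the assumptions of claim 1, both inequalities are equalities. ∎

### 3.4 The weights

The following observation discards breakpoints while keeping the weights integral.

**Observation 3.5.** *Let $f$ be convex and piecewise linear on a compact interval, with slopes in $\sigma\mathbb Z$. Mark $n'\ge1$ points or subintervals on which $f$ is affine. There is a convex $\tilde f\ge f$ with $O(n')$ linear pieces that equals $f$ on all marks. Its slopes lie in $\sigma\mathbb Z$, between the extreme slopes of $f$.*

Assume $\sigma=1$ and also mark the two ends. On each gap between marks, let $\alpha$ be the slope of the chord of $f$. Join the ends of the chord by a segment of slope $\lfloor\alpha\rfloor$ followed by one of slope $\lceil\alpha\rceil$.

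Either $f$ has slopes at most $\lfloor\alpha\rfloor$ everywhere left of the new breakpoint, or it has slopes at least $\lceil\alpha\rceil$ everywhere right of it. In both cases $f\le\tilde f$ at that breakpoint, and hence on the gap. The new slopes lie between the extreme slopes of $f$ on the gap, so convexity is preserved.

From now on $\zeta=b/K$, and we work in the box
$$\mathcal B=\{(x,u,b)\in\mathbb R^d:\ |x|\le2q^{dh+g},\ \ |u_j|\le2q^L,\ \ |b|\le2q^L\}.$$

**Lemma 3.6.** *In time $q^{(d-1)h+O(1)}$ we can construct affine functions $f_0,\dots,f_{n_0}$ on $\mathbb R^d$, a positive definite diagonal form $Q_0(x,u)$ and a number $\delta>0$ with the following properties, where $G=f_0+\sum_{i\ge1}|f_i|$.*

1. *$n_0\le q^{(d-1)h+O(1)}$.*
2. *The coefficients of $b$ in the $f_i$ are integers, nonzero for $i\ge1$, and their absolute values sum to at most $q^{dh+O(1)}$.*
3. *If the constraints have a solution, $G-Q_0\le\delta/8$ somewhere in $\frac12\mathcal B$. Otherwise $G-Q_0\ge\delta$ on $\mathcal B$.*

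*Proof.* Put
$$\gamma(z)=(x,\ Ky_0,\ Ky_1/q,\ \dots,\ Ky_m/q^m),\qquad \chi(b)=b^2+\Psi_\zeta(b/K)-c_\zeta b^2/K^2.$$
The function $\chi(b)-b^2/2$ is convex. Define
$$G_0=\frac{q^{2m}}{K^2}\sum_a\varphi_a(a\cdot\gamma(z))+\sum_{\ell\ne\zeta}\Psi_\ell(\ell)+\chi(b),$$
$$Q_0=\Big(c_*+\frac{q^{2m}\kappa_*}{K^2}\Big)x^2+\sum_{j=1}^mc_ju_j^2.$$
By the choice of the $\rho_j$,
$$G_0-Q_0=\frac{q^{2m}}{K^2}E(\gamma(z))+\Big(\sum_\ell\Psi_\ell(\ell)-Q\Big).\tag{4}$$
If there is no solution, this is at least $\delta=q^{2m-1}/K^2$ everywhere.

*The points that encode assignments.* For $\gamma\in\Gamma^d$, write $\gamma_j=K\gamma_j^++\gamma_j^-$, where $\gamma_j^-$ consists of the digits below position $h$. Define $z(\gamma)\in\frac12\mathcal B$ by
$$x=\gamma_*+\gamma_0^-/K,\qquad y_j=q^j\gamma_j/K.$$
Let $p$ be the integer point with $x=\gamma_*$, with $y_j=q^j\gamma_j^+$, and with $\zeta$ equal to the integer nearest to $\gamma_0^+/K$.

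The number $\gamma_0^+$ has no digits in $[h,h+g)$. Hence $\zeta(p)\in\langle T,M\rangle$, and $\zeta(p)$ is within $q^{-g}$ of the value of $b/K$ at $z(\gamma)$. The digits of $q^j\gamma_j^+$ vanish in the positions congruent to $j$ modulo $d-1$. It follows that $p\in\mathcal Z$.

The difference $r=z(\gamma)-p$ satisfies $x(r)=b(r)$ and $|r|\le q^{d-g}\le C^{-5}$. By Lemma 3.4, the bracket in (4) vanishes at $z(\gamma)$. Also, $\gamma(z(\gamma))$ differs from $\gamma$ only in coordinate $*$, and by at most $q^{-g}$. So if $E(\gamma)=0$, the value of (4) at $z(\gamma)$ is at most $q^{2-g}\delta\le\delta/16$.

*Linear pieces.* We replace the summands of $G_0$ by piecewise linear convex majorants. The $\varphi_a$ are already piecewise linear. Interpolate $\Psi_\ell$ on the grid $\mathbb Z/C^7$ if $\ell$ involves $\zeta$, and on $\mathbb Z/K$ otherwise. Interpolate $\chi$ on $\mathbb Z/K$ after rounding its values up to multiples of $1/(CK^2)$. This rounding preserves convexity and adds less than $\delta/16$ at grid points.

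Now apply Observation 3.5 to each summand, on the range of its argument over $\mathcal B$, with the following marks.

- For $\varphi_a$, mark the two unit intervals adjacent to each element of $\langle D,d\Lambda M\rangle$.
- For $\chi$ and the forms $b$, $y_j$ and $y_j-q^jb$, mark the points of $q^j\langle D,2M\rangle/K$, taking $j=0$ for $\chi$ and $b$.
- For every other form, mark the intervals of Lemma 3.4(2) around the possible values of $\ell(p)$. For $x\pm b$ and $x\pm\zeta$ we use all of $\Gamma'$. For the remaining forms we use all integers in the range, which has length $q^{(d-1)h+O(1)}$.

Each summand has at most $q^{(d-1)h+O(1)}$ marks, and they cover its arguments at all the points $z(\gamma)$. Apart from the rounding of $\chi$, the values at these points have not changed. This gives claims 1 and 3. Every function can be evaluated in logarithmic time, using sorted tables of size $q^{(d-1)h+O(1)}$.

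*Coefficients of $b$.* Every argument has a nonzero coefficient of $b$. For $a\cdot\gamma(z)$ this coefficient is $K\sum_ja_jq^{-j}$, which is nonzero by the uniqueness of digits.

By Lemma 3.4(4), interpolation on $\mathbb Z/K'$ gives slopes in $\mathbb Z/(CK')$. The forms interpolated on $\mathbb Z/C^7$ contain $b$ with coefficient $\pm1/K$. So the derivative in $b$ of every summand lies in $\mathbb Z/(C^8K)$.

On $\mathcal B$, each of these derivatives is at most $q^{(d-1)h+O(1)}$ in absolute value:

- For $x\pm b$ this follows from $|\Psi'_{x\pm b}|\le|\Gamma'|+1$.
- For $x\pm\zeta$ and the $\varphi_a$, the slope is at most $q^{dh+O(1)}$, and it is multiplied by at most $q^{O(1)}/K$.
- For all other summands, the argument is at most $q^{(d-1)h+O(1)}$ and Lemma 3.4(3) applies.

A convex piecewise linear function is an affine function plus a sum of absolute values, one for each breakpoint, with coefficient half the jump in slope. Write every summand in this way, and multiply the sum, $Q_0$ and $\delta$ by $2C^8K$. Since $K=q^{h+O(1)}$, claim 2 follows. ∎

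### 3.5 The points

In this subsection, *polynomial* means at most $q^{O(h)}$. The coefficients above, as well as $\delta$ and $1/\delta$, are polynomial.

**Lemma 3.7.** *The constraint problem reduces to a Median instance with at most $q^{(d-1)h+O(1)}$ points, positive integer weights of total at most $q^{dh+O(1)}$, and polynomial coordinates. For a known number $\tau$, the optimum is at most $\tau+\delta/4$ if there is a solution, and at least $\tau+\delta/2$ otherwise.*

*Proof.* Rescale $(x,u)$ to coordinates $v$ in which $Q_0=|v|^2$. The box becomes $|v_i|\le r_i$, $|b|\le r_b$.

Choose $\sigma\in\{1,2\}$ so that $f_0-\sigma b$ depends on $b$. Replace $f_0$ in $G$ by
$$|f_0-\sigma b+C_0|+|\sigma b+C_0|,$$
where $C_0$ makes both arguments positive on the box. For a large polynomial $Y$, add the terms
$$\sum_i\Big(\big|Yv_i-b-\tfrac34Yr_i\big|+\big|Yv_i-b+\tfrac34Yr_i\big|\Big)+w_0\big(|b-r_b|+|b+r_b|\big).$$
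Here the integer $w_0=q^{dh+O(1)}$ is at least $q^{dh}$ and exceeds the total weight of all the other terms. Call the resulting function $G^*$.

The region
$$\mathcal D=\{|b|\le r_b,\ \ |v_i-b/Y|\le\tfrac34r_i\text{ for all }i\}$$
lies between the half box and the box. On it, $G^*=G+\tau$, where $\tau=2C_0+2w_0r_b+\frac32Y\sum_ir_i$.

Put $\eta=\sqrt{2/\tau}$ and $W(v)=\sqrt{1+\eta^2|v|^2}$. Then
$$\tau+|v|^2-\tfrac14\eta^2|v|^4\ \le\ \tau W(v)\ \le\ \tau+|v|^2.$$
For large $Y$ we have $W\le2$ and $\eta^2|v|^4/4\le\delta/8$ on the box. So if there is a solution, $G^*\le(\tau+\delta/4)W$ at some point. If there is none, $G^*\ge(\tau+\delta/2)W$ on $\mathcal D$.

The last inequality extends to all of $\mathbb R^d$. First move $b$ into $[-r_b,r_b]$. By the choice of $w_0$ this does not increase $G^*$, and it leaves $W$ unchanged. Then move each $v_i$ into its interval. The terms containing $Y$ decrease at rate $2Y$. The other terms of $G^*$ change at a polynomial rate independent of $Y$, and $(\tau+\delta/2)W$ changes at rate $O(\sqrt\tau)$. For large $Y$, the difference $G^*-(\tau+\delta/2)W$ therefore does not increase.

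Each term of $G^*$ can be written as $w\,|p'\cdot\eta v+p_d-b|$ with $w$ a positive integer. Create the point $(p',p_d)$ with weight $w$. Then $G^*(v,b)/W(v)$ is the Median cost of the hyperplane $p'\cdot\eta v+p_d=b$. The lower bound extends to vertical hyperplanes by continuity. ∎

To obtain a MinSum instance, place a red and a blue copy at every point. Every hyperplane then has MinSum cost equal to its former Median cost.

Now let $0\le\omega\le1/(d-1)$, so that $dh/(1+\omega)\ge(d-1)h$. By splitting points into lighter copies, we obtain $n$ points of weight at most $n^\omega$, with
$$q^h\le n\le q^{dh/(1+\omega)+O(1)}.$$

It remains to make the points integral and put them in general position. Moving each point by at most $\delta/(16N)$ changes every cost by at most $\delta/16$, which preserves the gap. So we first round to a fine grid and scale to integer points $p_1,\dots,p_n$.

Next replace $p_i$ by $Y'p_i+(i,i^2,\dots,i^d)$. The orientation determinant of any $d+1$ of these points is an integer polynomial in $Y'$. Its constant term is a nonzero Vandermonde determinant of absolute value at most $n^{d(d+1)/2}$, so no larger integer is a root. A sufficiently large polynomial $Y'$ thus gives general position, keeps the gap, and leaves coordinates of $O(\log n)$ bits.

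**Theorem 3.8.** *Let $0\le\omega\le1/(d-1)$ and $\varepsilon>0$ satisfy $(d-1)(1+\omega)-\varepsilon\ge1$. Suppose that either problem, with weights at most $n^\omega$, can be solved in $O(n^{(d-1)(1+\omega)-\varepsilon})$ time. Then for every $k$ there is $V>k$ such that $k$-ary constraint problems with $V$ variables over a domain of size $S$ can be solved in $O(S^{(1-\varepsilon/(2d^2))V})$ time.*

*Proof.* Constructing and solving the instance takes time $q^{d(d-1)h-\varepsilon h+O(1)}$. Since $q=O(S^{\nu(1+1/h)})$, this is
$$O\big(S^{\nu(d(d-1)h-\varepsilon h+O(1))}\big).$$
We have $\nu(d(d-1)h-dg)\le V\le\nu d^2h$. If $h$ is large in terms of $d$ and $\varepsilon$, the exponent is at most $V-\nu\varepsilon h/2\le(1-\varepsilon/(2d^2))V$. ∎

Finding a $V$-clique in a $k$-uniform hypergraph is such a constraint problem. So is $k$-SAT on $v$ variables,after dividing the variables into $V$ groups with $S=2^{\lceil v/V\rceil}$ assignments each. The saving $\varepsilon/(2d^2)$ does not depend on $k$, so the conclusion of Theorem 3.8 contradicts both hypotheses.

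We may always decrease $\varepsilon$, so this proves part 1 of Theorem 1.1 for $\omega\le1/(d-1)$, except when $d=2$ and $\omega=0$, where the claimed bound is the time needed to read the input. Larger values of $\omega$ follow from $\omega=1/(d-1)$.

**Table 1: Summary of results for MinSum and Median with integer weights at most $n^\omega$.**

| Weights | Lower bound $(*)$ | Upper bound | Upper bound $(**)$ |
|---|---|---|---|
| $\omega=0$ | $n^{d-1-o(1)}$ | $O(n^{d-c_d})$ | $O(n^{d-1+\varepsilon})$ |
| $0<\omega<\frac1{d-1}$ | $n^{(d-1)(1+\omega)-o(1)}$ | $O(n^{d-c_d(1-(d-1)\omega)})$ | $O(n^{(d-1)(1+\omega)+\varepsilon})$ |
| $\omega\ge\frac1{d-1}$ | $n^{d-o(1)}$ | $O(n^d)$ | $O(n^d)$ |

$(*)$ under SETH or the hyperclique hypothesis

$(**)$ expected time, under the $k$-set conjecture
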